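# The worst-ranked partner in the random assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far down its list of neighbors must the unluckiest point go in an optimal matching? We answer this for the $N\times N$ assignment problem with i.i.d. lengths whose density near $0$ is proportional to $l^r(1+O(l^\eta))$, where $r\ge0$ and $\eta>0$. We prove that the cavity prediction of Parisi and Ratiéville for the rank of a partner holds, with polynomially small relative error, up to ranks of order $\ln N$. The largest rank is then shown to be distributed like the maximum of $N$ independent ranks. For $r=0$ it is at most $k$ with probability $\exp(-N2^{-k})+O(N^{-c})$. We also find the sharp threshold for the $k$-nearest-neighbor graph to contain the optimum, $k\sim\ln N/(-2\ln(1-2^{-r-1}))$. In the model obtained by letting $r\to+\infty$ first, the largest rank is about $\frac14\ln^2N$, with Gumbel fluctuations.

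## 1 Introduction

Take an $N\times N$ array of lengths $l_{ij}$. An assignment, or bipartite matching, selects one entry in each row and each column. We call *links* the entries of the assignment of least total length. The lengths are i.i.d., with a density $\rho$ on $]0,+\infty[$ such that

$$\rho(l)=\frac{l^r}{\Gamma(r+1)}\bigl(1+O(l^\eta)\bigr)\qquad(l\to0)\tag{1}$$

for some real $r\ge0$ and $\eta>0$. We put $d=r+1$. The uniform and exponential laws have $r=0$.

Say that the link of row $i$ is the $K_i$-th smallest entry of its row and the $K_i'$-th smallest of its column. We study

$$R_N=\max_iK_i,\qquad S_N=\max_i\min(K_i,K_i'),$$

and, as a by-product, the length $L_N$ of the longest link. The optimum survives when each row retains only its $k$ smallest entries exactly if $k\ge R_N$. It lies in the $k$-nearest-neighbor graph, where an entry is retained if its row or its column ranks it among the first $k$, exactly if $k\ge S_N$.

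The rank of a *typical* link is well studied. Houdayer, Boutet de Monvel and Martin [1] conjectured the limit law $p_k=2^{-k}$ for $r=0$, and Aldous [2] proved it. Parisi and Ratiéville [3] obtained $p_k$ for general $r$ by the cavity method, for both the bipartite and the non-bipartite problem. They also computed its decay, assuming that a certain stationary point is a global maximum. The cavity prediction for the total length with $r>0$ was established by Wästlund [4] and Salez [5].

In these works $N$ tends to infinity at fixed rank, whereas $R_N$ and $S_N$ depend on events of probability $1/N$. For uniform lengths, Frieze and Sorkin [6] showed that $L_N$ is of order $\ln N/N$, which gives $R_N=O(\ln N)$. We know of no sharp constant or limit law for $R_N$ or $S_N$.

Let us recall the cavity prediction. Write $H_0(x)=x_+^d$ and $h_0(x)=dx^r\mathbf 1_{x>0}$. There is a unique law of a real random variable $\Phi$ such that

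$$\mathbb P(\Phi>x)=e^{-G(x)},\qquad G(x)=\mathbb E\,H_0(x+\Phi)=\int h_0(x+y)e^{-G(y)}dy\tag{2}$$

([2] for $r=0$, [5] for $r>0$). Let $\pi_k(\mu)$ be the probability that a Poisson variable of mean $\mu$ is at least $k$, and set

$$\mu(x,y)=\mathbb E\bigl(H_0(x+y)-H_0(x+\Phi)\bigr)_+,\qquad \gamma_k(y)=\int h_0(x+y)e^{-G(x)}\pi_k(\mu(x,y))\,dx.$$

After a change of the unit of length, the formula of [3] reads

$$\bar p_k:=\sum_{n>k}p_n=\mathbb E\,\gamma_k(\Phi).\tag{3}$$

Finally, put

$$q=\max_{0\le t\le1}\frac{1-t^d}{1+(1-t)^d}\in[\tfrac12,1[,\qquad k_0=\frac{\ln N}{\ln(1/q)}.\tag{4}$$

The next three theorems assume (1), and $c$ denotes some positive constant.

**Theorem 1.** *For every fixed $C$, uniformly in $0\le k\le C\ln N$,*
$$\mathbb P(K_1>k)=\bar p_k\bigl(1+O(N^{-c})\bigr).$$

**Theorem 2.** *We have*
$$\sup_k\bigl|\mathbb P(R_N\le k)-e^{-N\bar p_k}\bigr|=O(N^{-c}),$$
*and $R_N/k_0\to1$ in probability. Moreover there is $\epsilon>0$ such that, uniformly in $k\ge(1-\epsilon)k_0$, the number of rows with $K_i>k$ is within total variation distance $O(N^{-c})$ of a Poisson variable of mean $N\bar p_k$.*

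For two-sided lists, define $J(a,\nu)=\sup_{z\ge0}[a\ln(1+z)-z\nu]$ and

$$I(a,a')=\min_{\xi,\zeta\ge0}\Bigl\{\xi^d+\zeta^d+J\bigl(a,(\xi+\zeta)^d-\xi^d\bigr)+J\bigl(a',(\xi+\zeta)^d-\zeta^d\bigr)\Bigr\}.\tag{5}$$

**Theorem 3.** *Fix $a,a'\ge0$. Retain an entry if it is among the $\lfloor a\ln N\rfloor$ smallest of its row or the $\lfloor a'\ln N\rfloor$ smallest of its column. The probability that all links are retained tends to $1$ if $I(a,a')>1$, and to $0$ if $I(a,a')<1$. In probability,*
$$\frac{S_N}{\ln N}\to\frac1{-2\ln(1-2^{-d})},\qquad \frac{NL_N^d}{\ln N}\to2^r\,\Gamma(r+2).$$

We start from an exact description of the dual variables by a spanning tree, which is not ours. The tree is studied by Caracciolo, Sicuro and Sportiello [7]. Its law was computed for uniform or exponential lengths by Mordant [8] and D'Ambrosio [9], and Mordant also compares it with a model of independent rows. The Dirichlet law that we use is due to Xu [10]. It generalizes a result of Nair, Prabhakar and Sharma [11] on exponential lengths.

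We add two things. The first is a coupling, for every $r\ge0$, of all $N$ column potentials with independent copies of $\Phi$. It remains accurate for the largest potentials. The second is a control of the tree on rare events.

Section 2 sets up these tools, two of which are proved in the appendices. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Sections 5, 6 and 7 give explicit results for $r=0$, for $0<r<+\infty$ and for $r\to+\infty$.

## 2 The cavity fields at finite $N$

The constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. We write $X\simeq Y$ if $|X-Y|$ is at most $CN^{-c}Y$ plus a negligible quantity. Our cutoff is

$$T=(\ln N\,\ln\ln N)^{1/d},$$

so that $e^{-cT^d}$ is negligible and $T^r=o(\ln N)$.

**The limit objects.** By (2), $G$ is convex and increasing, $G'>0$, and $G(x)\sim x^d$ at $+\infty$. Since $\mathbb P(\Phi<-x)\le G(-x)$, both tails of $\Phi$ are $O(e^{-cx^d})$. The distribution function $F=1-e^{-G}$ has a bounded derivative. For $|x|,|y|\le M$ with $M\ge1$,

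$$G(x)=H_0(x)+O(M^r),\qquad \mu(x,y)=\bigl(H_0(x+y)-H_0(x)\bigr)_++O(M^r).\tag{6}$$

Put $\theta=1/q-1\le1$. Definition (4) says that $\theta((x+y)^d-x^d)\le x^d+y^d$ for $x,y\ge0$. Hence, for all $|x|,|y|\le M$,

$$\theta\mu(x,y)\le G(x)+G(y)+O(M^r).\tag{7}$$

We shall also use

$$\bar p_k=q^{k+o(k)},\tag{8}$$

which Sections 5 and 6 derive from (3) alone.

**Units.** Multiply all lengths by $(N/\Gamma(d+1))^{1/d}$. Write $\mathbb P(l_{ij}>x)=e^{-H(x)/N}$ and $h=H'$. By (1),

$$h(x)=h_0(x)\bigl(1+O(N^{-c})\bigr)\tag{9}$$

for $x\le\ln^2N$. Resample the entries larger than $\ln^2N$, keeping them larger than $\ln^2N$, so that $h=h_0$ beyond that point. Then (9) holds on the whole line. We check after Lemma 3 that this changes nothing, outside an event of negligible probability.

**The exact law.** For $v\in\mathbb R^N$, define

$$A(x)=\frac1N\sum_mH(x+v_m),\qquad B(y)=\int h(x+y)e^{-A(x)}dx,\qquad b_j=B(v_j),$$

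$$w_{jm}=\int h(x+v_j)h(x+v_m)e^{-A(x)}dx\quad(m\ne j),\qquad w_j=\sum_{m\ne j}w_{jm}.$$

Almost surely there is a vector $v$, unique up to an additive constant, with the following property. Each row $i<N$ attains $u_i=\min_j(l_{ij}-v_j)$ at exactly two columns, and these $N-1$ pairs form a spanning tree $\mathcal T$ on the columns.

To see this, take an extreme optimal solution of the transportation problem in which each row $i<N$ ships $N$ units and each column receives $N-1$. Its support is a forest, and it is connected because $N$ and $N-1$ are coprime. It therefore has $2N-2$ entries. Each row needs at least two of them, so it has exactly two. Linear programming duality provides $u$ and $v$. A further equality $l_{ij}=u_i+v_j$ would close a cycle with zero alternating sum, which has probability zero.

For uniqueness, orient $\mathcal T$ toward a column $j$ and give each row the tail of its edge. This attains the dual bound. So the least length $D_j$ of a matching of the first $N-1$ rows that avoids column $j$ is $\sum_{i<N}u_i+\sum_mv_m-v_j$, which determines $v$ up to a constant.

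Let row $N$ attain $u_N=\min_j(l_{Nj}-v_j)$ at the column $o$, and orient $\mathcal T$ toward $o$. Each $j\ne o$ then has an arrow $j\to m_j$. The optimal assignment matches $o$ to row $N$, and each $j\neq o$ to the row of the edge $\{j,m_j\}$. Let $x_j$ be the value of $u$ at the row matched to $j$, so that this link has length $x_j+v_j$. We call $(u,v,o)$, together with the tree labeled by rows, the *skeleton*. An entry is *tight* if $l_{ij}=u_i+v_j$.

**Lemma 1.**

*(a) The vector $(b_j/N)_j$ is uniform on the simplex.*

*(b) Given $v$, the pair $(o,x_o)$ has density $N^{-1}h(x+v_o)e^{-A(x)}$. It is independent of $\mathcal T$, whose probability is proportional to $\prod_{\{j,m\}\in\mathcal T}w_{jm}$.*

*(c) Given $v$ and $o$, the pairs $(m_j,x_j)$, $j\ne o$, have the law of independent pairs with densities*
$$h(x+v_j)h(x+v_m)e^{-A(x)}/w_j\qquad(m\ne j),$$
*conditioned on the arrows $j\to m_j$ forming no cycle.*

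*(d) Given the skeleton, the non-tight entries are independent, each conditioned only on $l_{ij}>u_i+v_j$.*

*Proof.* Fix a labeled tree and put $v_N=0$. The map from $(u_1,\dots,u_{N-1},v)$ to the $2N-2$ tight entries is linear with determinant $\pm1$. The only condition on the other entries is $l_{ij}>u_i+v_j$. Integrating them out leaves a factor $N^{-2}h(u_i+v_j)h(u_i+v_m)e^{-A(u_i)}$ for the row $i$ on the edge $\{j,m\}$. Row $N$ is independent of the other rows. This proves (b), (c) and (d).

In particular $b_j/N$ is the probability, given the first $N-1$ rows, that $j$ minimizes $l_{Nj}+D_j$. Xu [10, §2.1] proves that these probabilities are uniform on the simplex whenever the rows are i.i.d., with integrable entries whose pairwise differences have no atoms. This is (a). ∎

We call the independent pairs of (c), without the conditioning, the *free model*. Its expectation is written $\mathbb E^*$.

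Let $\bar E$ be an independent Gamma variable of shape $N$ and mean $1$. By (a), the variables $E_j=\bar Eb_j$ are independent standard exponentials. Hence

$$\Phi_j=G^{-1}(E_j)$$

are independent copies of $\Phi$. Conditioning on $v$ will tacitly include $\bar E$. Let $F_N$ be the empirical distribution function of the $v_j$.

**Proposition 2.** *The additive constant in $v$ can be chosen so that, on an event $\mathcal G$ determined by $(v,\bar E)$ and with complement of negligible probability,*

$$\max_j|G(v_j)-G(\Phi_j)|\le N^{-c},\qquad \sup_x|F_N(x)-F(x)|\le N^{-c},$$

*all $|v_j|,|\Phi_j|\le T$, all $b_j\le T^d$, and $A(x)\ge\frac34x^d$ for $x\ge T$.*

The proof is in Appendix A. Call a column *high* if $\Phi_j\ge0$. Since $G'\ge G'(-1)>0$ on $[-1,+\infty[$, on $\mathcal G$ the high columns satisfy $v_j=\Phi_j+O(N^{-c})$, and the others satisfy $v_j\le1$.

**Lemma 3.** *The following hold uniformly on $\mathcal G$.*

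*(a) The range $x>4T$ carries a negligible fraction of each integral $b_j$ and $w_{jm}$.*

*(b) In the free model the arrows form no cycle with probability at least $\exp(-\ln^5N)$.*

*(c) For each $\epsilon>0$, the conditional probability that $\mathcal T$ has a vertex of degree above $\epsilon\ln N$ is negligible.*

The proof is in Appendix B. By (b), an event of probability $O(\exp(-N^c))$ in the free model has negligible probability in the true model.

By (a), outside an event of negligible probability, $u_i+v_j\le5T<\ln^2N$ for all $i,j$. Then $(u,v)$ is also a dual certificate for the array before resampling. The two arrays therefore have the same links with the same ranks.

**Replacing sums by integrals.** Put

$$g_-(x,y)=\mathbb E[h_0(x+\Phi);\Phi<y],\qquad g_+(x,y)=G'(x)-g_-(x,y).$$

Work on $\mathcal G$. Let $y=v_j+O(N^{-c})$, $0\le l\le5T$ and $x=l-y$. The empirical law of the differences $v_m-v_j$ is within Kolmogorov distance $O(N^{-c})$ of the law of $\Phi-y$. Therefore, with errors $O(N^{-c})$,

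$$\begin{aligned}
A(l-v_j)&\approx G(x),&\quad \frac1N\sum_m\bigl(H(l)-H(l+v_m-v_j)\bigr)_+&\approx\mu(x,y),\\
\frac1N\sum_{m:\,v_m<v_j}h(l+v_m-v_j)&\approx g_-(x,y),&\quad \frac1N\sum_{m:\,v_m>v_j}h(l+v_m-v_j)&\approx g_+(x,y).
\end{aligned}\tag{10}$$

Indeed, after (9) is applied, each is the average of a function whose size and variation on the relevant range are bounded by a power of $\ln N$. The contribution of $|\Phi|>T$ is negligible. Integrating over $l$ and using (2) gives

$$w_j/N=\int h_0(x+y)G'(x)e^{-G(x)}dx+O(N^{-c})=G'(y)+O(N^{-c}).\tag{11}$$

**Lemma 4.** *Let $Z$ be a sum of independent Bernoulli variables with parameters $1-e^{-\varepsilon_m}$. Suppose that $\varepsilon_m\le N^{-1/2}$, $\sum\varepsilon_m=\mu+O(N^{-c})$ and $k,\mu\le\ln^5N$. Then $\mathbb P(Z\ge k)=\pi_k(\mu)+O(N^{-c})$. If $k\ge\epsilon\ln N$ for a fixed $\epsilon>0$, then $\mathbb P(Z\ge k)\simeq\pi_k(\mu)$.*

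*Proof.* Throw a Poisson number of balls into boxes, with mean $\varepsilon_m$ in box $m$. Then $Z$ has the law of the number of occupied boxes. Some box receives two balls with probability at most $\sum\varepsilon_m^2$, and $0\le\pi_k'\le1$. This gives the first claim.

For the second, both sides are negligible if $\mu\le1$. Suppose $\mu>1$. Given that there are at least $k$ balls, the first $k$ fall in distinct boxes except with probability $O(k^2N^{-1/2})$. Moreover $\pi_k'(\mu)/\pi_k(\mu)\le k/\mu$. ∎

## 3 The law of the largest rank

Condition on the skeleton and consider the row matched to column $j$, with link length $l=x_j+v_j$. By Lemma 1(d), its non-tight entry in column $m$ is shorter than the link with probability $1-e^{-\varepsilon_m}$, where

$$\varepsilon_m=\bigl(H(l)-H(l+v_m-v_j)\bigr)_+/N.$$

Let $Z_j$ count these shorter entries. The rank of the link in its row is

$$1+Z_j\quad\text{if }j=o,\qquad 1+Z_j+\mathbf 1_{v_{m_j}<v_j}\quad\text{otherwise}.\tag{12}$$

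For $l\le5T$, Lemma 4 applies to $Z_j$ with the mean $\mu(x,y)$ given by (10). Longer links can be disregarded by Lemma 3(a). If $j$ is not high, this mean is $O(T^r)$ by (6), so a rank of order $\ln N$ has negligible probability.

### Proof of Theorem 1

The rows are exchangeable, so we may study $K_N$. By Lemma 1(b),

$$\mathbb P(K_N>k\mid v)=\frac1N\sum_j\int h(l)\,e^{-A(l-v_j)}\,\mathbb P(Z_j\ge k\mid v,\,o=j,\,x_j=l-v_j)\,dl.$$

Taking $y=v_j$ in (10), this equals $N^{-1}\sum_j\gamma_k(v_j)+O(N^{-c})$ on $\mathcal G$. The function $\gamma_k$ is nondecreasing and bounded by $G$. Proposition 2 thus gives $\mathbb P(K_N>k)=\bar p_k+O(N^{-c})$. By (8), this proves the theorem for $k\le\epsilon\ln N$, if $\epsilon$ is small enough.

For $\epsilon\ln N\le k\le C\ln N$, take $y=\Phi_j$ for the high columns and use the second part of Lemma 4. For the other columns, both the integral and $\gamma_k(\Phi_j)$ are negligible. So on $\mathcal G$,

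$$\mathbb P(K_N>k\mid v)\simeq\frac1N\sum_j\gamma_k(\Phi_j).$$

Now take expectations. The complement of $\mathcal G$ contributes negligibly, by the Cauchy–Schwarz inequality and $\gamma_k(\Phi_j)\le E_j$. Since $\bar p_k$ is at least a fixed negative power of $N$, the theorem follows. ∎

### Proof of Theorem 2

Since $\ln(1/q)=\ln(1+\theta)<\theta$, we can fix

$$1/\theta<\beta<\beta'<1/\ln(1/q).$$

Let $\beta'\ln N\le k\le2k_0$. Chernoff's bound gives a fixed $\delta>0$ such that $\pi_{k-1}(\beta\ln N)\le N^{-\delta}$. Write $\lambda=N\bar p_k$ and $\lambda_+=1+N\bar p_{k-1}$.

Let $\psi_j$ be the probability, given the skeleton, that the rank (12) exceeds $k$. Put

$$\Psi=\sum_j\psi_j,\qquad \tilde\Psi=\sum_{j\ne o}\min(\psi_j,N^{-\delta}).$$

Theorem 1 gives $\mathbb E\Psi=\lambda+O(N^{-c}\lambda_+)$. We show that $\tilde\Psi$ is concentrated at the same value.

*Step 1: the mean in the free model.* For $j\ne o$, $\psi_j$ is a function of $v$ and $(m_j,x_j)$. Put $\tilde\pi_k=\min(\pi_k,N^{-\delta})$. Define $\tilde\gamma(y)=0$ for $y<0$, and for $y\ge0$,

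$$\tilde\gamma(y)=\frac1{G'(y)}\int h_0(x+y)e^{-G(x)}\bigl[g_-\,\tilde\pi_{k-1}(\mu)+g_+\,\tilde\pi_k(\mu)\bigr]dx,$$

where $g_\pm$ and $\mu$ are evaluated at $(x,y)$. Note that $0\le\tilde\gamma\le N^{-\delta}$. On $\mathcal G$, equations (10)–(12) and Lemma 4 give, up to a negligible term,

$$\mathbb E^*\min(\psi_j,N^{-\delta})=\tilde\gamma(\Phi_j)+O(N^{-c})\,\gamma_{k-1}(\Phi_j).\tag{13}$$

Here we used $G'(\Phi_j)\ge G'(0)$ for high columns. For the other columns the left side is negligible.

*Step 2: an identity.* We claim that

$$\iint h_0(x+y)e^{-G(x)-G(y)}\bigl[g_-\,\pi_{k-1}(\mu)+g_+\,\pi_k(\mu)\bigr]dx\,dy=\bar p_k.\tag{14}$$

Fix $l=x+y>0$ and differentiate in $y$. We have $\frac{d}{dy}\mu(l-y,y)=g_-$ and $\pi_k'=\pi_{k-1}-\pi_k$. Hence

$$\frac d{dy}\Bigl[e^{-G(x)-G(y)}\pi_k(\mu)\Bigr]=e^{-G(x)-G(y)}\bigl[g_-\pi_{k-1}+g_+\pi_k-G'(y)\pi_k\bigr].$$

The bracket on the left vanishes as $y\to\pm\infty$. Integrating against $h_0(l)\,dl\,dy$ and comparing with (3) proves (14).

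The mean $\mathbb E\tilde\gamma(\Phi)$ differs from (14) in two ways. It omits $y<0$, which is negligible. It also truncates $\pi$, which matters only where $\mu>\beta\ln N$. In that region, within the box $|x|,|y|\le4T$, inequality (7) gives $G(x)+G(y)\ge(\theta\beta-o(1))\ln N$. The outside of the box is negligible. Since $\theta\beta>1$,

$$N\,\mathbb E\tilde\gamma(\Phi)=\lambda+O(N^{1-\theta\beta+o(1)})=\lambda+O(N^{-c}).$$

*Step 3: concentration.* The variance of $\sum_j\tilde\gamma(\Phi_j)$ is at most $N^{-\delta}\lambda$, and omitting $j=o$ changes this sum by at most $N^{-\delta}$. By (13), the quantity $M=\mathbb E^*\tilde\Psi$ therefore satisfies

$$\mathbb E[\,|M-\lambda|;\mathcal G]=O(N^{-c}\lambda_+).$$

In the free model, $\tilde\Psi$ is a sum of independent terms in $[0,N^{-\delta}]$. By Bernstein's inequality, $|\tilde\Psi-M|>N^{-\delta/3}(1+M)$ has probability at most $2\exp(-N^{\delta/3}/4)$ there. By Lemma 3(b), it has negligible probability in the true model. Thus

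$$\mathbb E|\tilde\Psi-\lambda|=O(N^{-c}\lambda_+),\qquad\text{and hence}\qquad\mathbb E(\Psi-\tilde\Psi)=O(N^{-c}\lambda_+).$$

*Step 4: the Poisson approximation.* Given the skeleton, the events $\{K_i>k\}$ are independent. Lower their probabilities to the terms of $\tilde\Psi$, and apply Le Cam's inequality [12]. The number of these events is then within total variation distance

$$\mathbb E\bigl[(\Psi-\tilde\Psi)+N^{-\delta}\tilde\Psi+|\tilde\Psi-\lambda|\bigr]=O(N^{-c}\lambda_+)$$

of a Poisson variable of mean $\lambda$.

For $k\ge(1-\epsilon)k_0$, equation (8) gives $\lambda_+\le N^{\epsilon+o(1)}$. Choosing $\epsilon$ small proves the Poisson approximation for $(1-\epsilon)k_0\le k\le2k_0$. At the two ends of this range, $e^{-\lambda}$ is within $O(N^{-c})$ of $0$ and of $1$ respectively. Monotonicity in $k$ gives the remaining cases, and (8) gives $R_N/k_0\to1$. ∎

## 4 Lists in both rows and columns

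We prove Theorem 3. A link is lost if $K_i>a\ln N$ and $K_i'>a'\ln N$. Put $\Theta=(\ln N)^{1/d}$.

**The upper bound.** By exchangeability it is enough to study the link of row $N$. Work on $\mathcal G$, with $x_o\le4T$. By Lemma 1(b), Proposition 2 and (6), the pair $((x_o)_+,(v_o)_+)$ falls in the unit square with lower corner $(x,y)$ with probability at most

$$N^{o(1)}e^{-x^d-y^d}.\tag{15}$$

Only $O(T^2)$ squares are involved. Fix a skeleton for which the pair lies in this square.

The non-tight entries of row $N$ that are shorter than the link have mean number at most $(x+y)^d-x^d+O(T^r)$, by (6) and (10). Those of column $o$ have mean number at most

$$\frac1N\sum_i\bigl(H(x_o+v_o)-H(u_i+v_o)\bigr)_+\le(x+y)^d-y^d+CT^r\Bigl(1+\frac1N\sum_i(u_i)_-\Bigr).$$

Links have positive length, so $\sum_i(u_i)_-\le\sum_j(v_j)_+=O(N)$. Both error terms are therefore $o(\ln N)$. By Lemma 3(c), the tight entries of column $o$ add at most $\epsilon\ln N$ to the column rank, for any fixed $\epsilon>0$.

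The two counts of non-tight entries are independent sums of independent Bernoulli variables. Such a sum, of mean at most $\nu\ln N$, reaches $a\ln N$ with probability at most $N^{-J(a,\nu)}$. Multiply the two bounds by (15), write $(x,y)=\Theta(\xi,\zeta)$, and let $\epsilon\to0$. The function minimized in (5) is coercive in $(\xi,\zeta)$, and $J$ is lower semicontinuous. Hence the link is lost with probability at most $N^{-I(a,a')+o(1)}$. A union bound settles the case $I>1$.

**The lower bound.** Suppose $I(a,a')<1$. Choose $\xi,\zeta>0$ at which the expression in (5) is less than $1$.

With probability tending to one, $N^{1-\zeta^d+o(1)}$ columns have $\Phi_j\in[\zeta\Theta,\zeta\Theta+1]$. In the free model each of them has $x_j\in[\xi\Theta,\xi\Theta+1]$ with probability $N^{-\xi^d+o(1)}$, by (10) and (11). By Chernoff's bound and Lemma 3(b), the true model has, with probability tending to one, at least

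$$n=N^{1-\xi^d-\zeta^d-o(1)}\tag{16}$$

such links. Select $n$ of them as a function of the skeleton. Note that $n=o(N)$.

Next, with probability tending to one, all but $o(N)$ rows have $|u_i|\le\sqrt T$. Indeed $u_i$ is a link length minus some $v_j$. All but $o(N)$ of the $|v_j|$ are at most $\sqrt T/2$. By exchangeability, the expected fraction of links longer than $\sqrt T/2$ is $\mathbb P(x_o+v_o>\sqrt T/2)$. On $\mathcal G$ the conditional probability of this event is at most $e^{-A(\sqrt T/4)}+T^d(1-F_N(\sqrt T/4))=o(1)$.

For each selected link, count the shorter non-tight entries of its row that lie in unselected columns. Count also those of its column that lie in unselected rows. These $2n$ counts use disjoint sets of entries, so they are independent given the skeleton. Their means are respectively

$$\bigl((\xi+\zeta)^d-\xi^d+o(1)\bigr)\ln N\qquad\text{and}\qquad\bigl((\xi+\zeta)^d-\zeta^d+o(1)\bigr)\ln N.$$

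By Lemma 4 and Stirling's formula, both counts of a given link exceed their list lengths with probability at least

$$N^{-J(a,(\xi+\zeta)^d-\xi^d)-J(a',(\xi+\zeta)^d-\zeta^d)-o(1)}.$$

Multiplied by (16), this tends to infinity. So some link is lost with probability tending to one.

**The constants.** Take $z=1/(2^d-1)$ in both terms $J$. For $a'=a$, the expression in (5) is then at least

$$2a\ln(1+z)+z\bigl[2^d(\xi^d+\zeta^d)-2(\xi+\zeta)^d\bigr]\ge2a\ln(1+z),$$

by convexity. Equality holds when $\xi=\zeta$ and $(2^d-1)\xi^d=a/(1+z)$. Thus $I(a,a)=-2a\ln(1-2^{-d})$, which gives the limit of $S_N/\ln N$.

For the longest link, (15) and $x^d+y^d\ge2^{-r}(x+y)^d$ show that, with probability tending to one, no link has $l^d>(2^r+\epsilon)\ln N$. Conversely, (16) with $\xi=\zeta$ and $2\xi^d$ close to $1$ produces a link with $l^d>(2^r-\epsilon)\ln N$. Returning to the original units completes the proof. ∎

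## 5 The case $r=0$

Here $G(x)=\ln(1+e^x)$ and $q=\frac12$. Formula (3) evaluates to $\bar p_k=2^{-k}$ [2, 3], which gives (8). Theorem 2 becomes

$$\mathbb P(R_N\le k)=\exp(-N2^{-k})+O(N^{-c}).$$

So each row must list $\log_2N+O_{\mathbb P}(1)$ columns in order to preserve the optimum. By the coupon collector's bound, about $\ln N$ are needed merely for every column to appear in some list.

In (5), taking $z=1$ gives $I(a,a')\ge(a+a')\ln2$, with equality at $\xi=a'/2$, $\zeta=a/2$. Hence, to leading order, only the sum of the two list lengths matters, and its threshold is $\log_2N$. In particular $S_N\sim\frac12\log_2N$ and $L_N\sim\ln N/N$ in probability.

## 6 The case $0<r<+\infty$

We now justify the saddle point used in [3]. Let $\alpha>1$ be the root of

$$(\alpha-1)^{-r}-\alpha^{-r}=1,$$

as in that paper, and put $\kappa=2d\,(\mathbb E\Phi)\,(1+\alpha^d)^{-r/d}$.

**Proposition 5.** *For $r>0$ we have $q=(\alpha-1)^r$, and*

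$$\ln\bar p_k=k\ln q-\kappa k^{r/d}+\tfrac12\ln k+O\bigl(1+k^{(r-1)/d}\bigr).$$

*Proof.* The function $1-t^d-q(1+(1-t)^d)$ has maximum $0$ on $[0,1]$. Its second derivative is negative on $]0,1[$. Its first derivative is positive at $0$ and negative at $1$. So the maximum in (4) is unique, interior and nondegenerate, and $q>\frac12$. At the maximum,

$$t^r=q(1-t)^r,\qquad 1-q=t^d+q(1-t)^d=t^r.$$

With $\alpha=1/(1-t)$, these say that $q=(\alpha-1)^r$ and $1/q-1=\alpha^{-r}$, as claimed.

By (3),

$$p_{k+1}=\iint G'(y)\,h_0(x+y)\,e^{-G(x)-G(y)-\mu}\,\frac{\mu^k}{k!}\,dx\,dy.$$

Set $(x,y)=k^{1/d}(\xi,\zeta)$. The outside of a sufficiently large fixed box contributes $O(q^{2k})$. In the box, (6) shows that the $k$-th root of the integrand is at most $e^{1+f}+o(1)$ uniformly, where

$$f=-\xi_+^d-\zeta_+^d-\nu+\ln\nu,\qquad\nu=\bigl(H_0(\xi+\zeta)-H_0(\xi)\bigr)_+.$$

If $\zeta\le0$, then $f=-\infty$. If $\xi\le0$, then $\nu\le\zeta_+^d$, so $f\le-1-\ln2$. For $\xi,\zeta>0$, put $z=(\xi+\zeta)^d$ and $t=\xi/(\xi+\zeta)$. Then

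$$f=-z\bigl(1+(1-t)^d\bigr)+\ln z+\ln(1-t^d).$$

Maximizing in $z$ leaves $-1$ plus the logarithm of the ratio in (4). Hence $f$ has a unique global maximum $-1+\ln q$, and it is nondegenerate. There $\nu=q$, $\xi^r=q\zeta^r$ and $\zeta^d=1/(1+\alpha^d)$.

Near this point, $\mu=(x+y)^d-G(x)+o(1)$. Also $G(x)=x^d+d(\mathbb E\Phi)x^r+O(x^{r-1})$, and likewise for $y$. Therefore

$$-G(x)-G(y)-\mu+k\ln\mu=k\ln k+kf-k^{r/d}g+O\bigl(1+k^{(r-1)/d}\bigr),$$

where $g=d(\mathbb E\Phi)(\zeta^r+\xi^r/\nu)$. The value of $g$ at the maximum is $\kappa$.

At distance $s$ from the maximum, $f$ drops by an amount of order $s^2$. The variation of $k^{r/d}g$ is at most $Ck^{r/d}s\le\epsilon ks^2+C_\epsilon k^{(r-1)/d}$. So the Gaussian integral contributes a factor $1/k$, within the stated error. The factors $G'h_0\,dx\,dy$ contribute $k^2$, and Stirling's formula contributes $k^{-1/2}$. This proves the expansion for $\ln p_{k+1}$. Summing the geometrically decaying tail gives it for $\ln\bar p_k$. ∎

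This proves (8). Inserting Proposition 5 into Theorem 2 and solving $N\bar p_k=1$ gives

$$R_N=k_0-\frac{\kappa\,k_0^{r/d}-\frac12\ln k_0}{\ln(1/q)}+O_{\mathbb P}\bigl(1+k_0^{(r-1)/d}\bigr).$$

For $0<r\le1$ this locates $R_N$ up to a bounded error. For $r=1$, $1/q$ is the golden ratio, and the numerical evaluation in [3] is $\kappa\approx0.60$.

| | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| $\lim R_N/\ln N$ | 1.44 | 2.08 | 4.03 |
| $\lim S_N/\ln N$ | 0.72 | 1.74 | 3.74 |

## 7 The case $r\to+\infty$

Let $X_{ij}$ be independent standard exponentials. Up to a change of unit, the lengths $X_{ij}^{1/d}$ satisfy (1). As $d\to+\infty$ at fixed $N$, their optimal assignment becomes the one that minimizes the product of the selected $X_{ij}$.

**Theorem 4.** *For the assignment of least product,*

$$2\sqrt{R_N}-\ln N-\tfrac32\ln\ln N-\tfrac12\ln\frac{\pi}{8e}$$

*converges in law to the Gumbel distribution $\exp(-e^{-z})$.*

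*Proof.* Take $l_{ij}=\ln(NX_{ij})$, so that $H(x)=h(x)=e^x$. Lemma 1 still applies, since its proof did not use (9). Normalize $v$ by $\sum_je^{v_j}=N$. Then $A(x)=e^x$ and $b_j=e^{v_j}$. Given $v$, $o$ and the tree, the variables $f_j=e^{x_j}$, $j\ne o$, are independent with density $fe^{-f}$. The parameters of Section 3 are $\varepsilon_m=f_j(b_j-b_m)_+/N$.

Add to $Z_j$ a fresh Bernoulli variable for the omitted column $m_j$, with parameter $1-e^{-\varepsilon_{m_j}}$. Call the result $\hat Z_j$. It differs from the rank by at most $2$, and its conditional law does not depend on the tree. Define $\hat Z_o$ by the same prescription, from fresh variables. Then all the $\hat Z_j$ are independent given $v$. Both $\hat Z_o$ and $K_N$ have bounded mean, because $\mathbb Eb_o\le2$. It is therefore enough to study $\max_j\hat Z_j$.

Outside an event of negligible probability, uniformly in $j$,

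$$\frac1N\sum_m(b_j-b_m)_+=\nu(E_j)+O(N^{-c}),\qquad\nu(t)=t-1+e^{-t}.$$

Let $k$ be of order $\ln^2N$. Apply Lemma 4 and average over $f_j$, disregarding $f_j>\ln^2N$. This gives $\mathbb P(\hat Z_j\ge k\mid v)\simeq\chi_k(E_j)$, where

$$\chi_k(t)=\Bigl(1-\frac1{t+e^{-t}}\Bigr)^k\Bigl(1+\frac k{t+e^{-t}}\Bigr)$$

is a negative binomial tail. The $E_j$ are independent. So, when $N\,\mathbb E\chi_k(E_1)$ is bounded,

$$\mathbb P\bigl(\max_j\hat Z_j<k\bigr)=\bigl(1-\mathbb E\chi_k(E_1)\bigr)^N+o(1).$$

Laplace's method at $t=\sqrt k$ gives

$$\mathbb E\chi_k(E_1)\sim\int_1^{+\infty}\frac kt\,e^{-t-k/t-k/(2t^2)}\,dt\sim\sqrt{\pi/e}\;k^{3/4}e^{-2\sqrt k}.$$

Solving $N\,\mathbb E\chi_k(E_1)=e^{-z}$ completes the proof. ∎

The last estimate agrees with the sum of the asymptotic law $p_k\sim\sqrt{\pi/e}\,k^{1/4}e^{-2\sqrt k}$ found in [3].

## 8 Conclusion

For the assignment problem under (1), the cavity law of the rank remains exact at the level of the single worst link. The constant $\alpha$ of Parisi and Ratiéville determines how long the lists of neighbors must be if they are to contain the optimum.

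We have not treated $-1<r<0$, nor the non-bipartite problem. We expect Theorems 1–3 to have non-bipartite versions with the same constants for the ranks. Our proof does not give them, because Lemma 1 uses the bipartite structure. For $S_N$ and $L_N$ we have determined only the leading order.

## Appendix A: Proof of Proposition 2

Outside an event of negligible probability we have $|\bar E-1|\le N^{-1/3}$, $\max_jE_j\le T^d/2$ and $\max_j|\Phi_j|\le T$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also assume that the empirical distribution function of the $E_j$ is within $N^{-1/3}$ of its mean. Then $b_j=E_j+O(N^{-1/4})$ and $b_j\le\frac23T^d$.

For $s\in\,]0,1[$, put

$$e(s)=-\ln(1-s),\qquad\phi=G^{-1}\circ e,\qquad\hat u=A^{-1}\circ e,$$

and let $\hat v$ be the quantile function of $F_N$. Integration by parts gives $B(y)=\int_0^1H(\hat u(s)+y)\,ds$. Thus

$$\int_0^1H(\hat u(s)+\hat v(t))\,dt=e(s),\qquad\int_0^1H(\hat u(s)+\hat v(t))\,ds=B(\hat v(t)).$$

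The function $B\circ\hat v$ is the empirical quantile function of the $b_j$, so its $L^1$ distance to $e$ is $O(N^{-c})$. By (2), both marginals of $H_0(\phi(s)+\phi(t))$ equal $e$. Using (9), we find that both marginals of

$$D(s,t)=H_0(\hat u(s)+\hat v(t))-H_0(\phi(s)+\phi(t))$$

have $L^1$ norm at most $\epsilon_N=N^{-c}$.

**Convergence of $\hat u$ in measure.** Put $\delta_u=\hat u-\phi$ and $\delta_v=\hat v-\phi$. The bound on the marginals gives

$$\iint D(s,t)\bigl[\operatorname{sgn}\delta_u(s)+\operatorname{sgn}\delta_v(t)\bigr]ds\,dt\le2\epsilon_N.\tag{17}$$

The integrand is nonnegative, because $H_0$ is nondecreasing.

Let $\sigma=\sqrt{\epsilon_N}$ and $z=\phi(1-\sigma)$. Adding a constant to $v$ subtracts it from $\hat u$ and leaves $D$ unchanged. Choose this constant so that $0$ is a median of $\delta_v$ on $]1-\sigma,1[$.

Suppose that $\phi(s)\ge1-z$ and $\delta_u(s)>0$. On a set of $t$ of measure at least $\sigma/2$ we then have $\delta_v(t)\ge0$ and $\phi(s)+\phi(t)\ge1$. Since $d\ge1$,

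$$|H_0(x)-H_0(y)|\ge\min(|x-y|,1)\qquad\text{whenever }y\ge1.$$

So the integrand in (17) is at least $\min(|\delta_u(s)|,1)$ on that set. The case $\delta_u(s)<0$ is symmetric. Hence

$$\int_0^1\min(|\delta_u|,1)\,ds\le\frac{4\epsilon_N}\sigma+\mathbb P(\Phi<1-z)=O(N^{-c}),\tag{18}$$

where we used $z^d\sim\ln(1/\sigma)$.

**Uniform convergence of $B$.** By (18) there are $s_1\in\,]0.1,0.2[$ and $s_2\in\,]0.8,0.9[$ at which $|\delta_u|<1$. Between the bounded points $\hat u(s_1)$ and $\hat u(s_2)$, the function $A$ increases by more than $1$. By (9), $A$ is within a factor $1+o(1)$ of a convex function. So $A(x)\ge c(x-C)$, that is, $\hat u\le C(1+e)$. The same bound holds for $\phi$. Therefore

$$|H_0(\hat u+y)-H_0(\phi+y)|\le C\min(|\delta_u|,1)\,(1+|y|+e)^d.$$

The Cauchy–Schwarz inequality, (18) and (9) now give

$$B(y)=G(y)+O(N^{-c})\qquad(y\le T).$$

For $y<-T$ this follows by monotonicity from the case $y=-T$.

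**The individual fields.** Since $B(T)>\frac23T^d\ge b_j$, every $v_j$ is at most $T$. Consequently

$$G(v_j)=b_j+O(N^{-c})=E_j+O(N^{-c})=G(\Phi_j)+O(N^{-c}).$$

Each $F(v_j)$ is thus within $O(N^{-c})$ of the uniform variable $1-e^{-E_j}$. This proves the bound on $F_N-F$.

In particular a fraction $1-o(1)$ of the $v_j$ exceed $-\sqrt T$, so $A(x)\ge\frac34x^d$ for $x\ge T$. It follows that $B(-T)\le e^{-T^d/2}$. By Lemma 1(a), $\mathbb P(\min_jb_j\le e^{-T^d/2})\le Ne^{-T^d/2}$, which is negligible. Outside this event all $v_j>-T$. ∎

## Appendix B: Proof of Lemma 3

We work on $\mathcal G$. There $A(x)=G(x)+o(1)$ for $x\le T+2$, by Proposition 2.

**Part (a).** Restricting the integrals to $[T+1,T+2]$ shows that $b_j,w_{jm}\ge e^{-2T^d}$. The range $x>4T$ contributes at most

$$C\int_{4T}^{+\infty}x^{2r}e^{-3x^d/4}dx\le e^{-5T^d/2}.$$

This proves (a).

We also need two bounds on the weights:

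$$w_{jm}\le CT^r\min(b_j,b_m),\qquad w_{jm}\ge c\min(b_j,1)\quad\text{if }v_m\ge1.\tag{19}$$

The first follows from (a), since $h\le CT^r$ on $[0,5T]$. For the second, $w_{jm}\ge\frac12\int_0^{+\infty}h(x+v_j)e^{-A(x)}dx$. This integral equals $b_j$ if $v_j\le0$. If $v_j>0$, it is at least $\frac12e^{-A(1)}\int_0^1h_0\ge c$.

At least $cN$ columns have $v_m\ge1$. Hence

$$cN\min(b_j,1)\le w_j\le CNT^{r+d}\min(b_j,1).$$

**Part (b).** Let $P_{jm}=w_{jm}/w_j$ and $P_{jj}=0$. For large $N$, the bounds above give $P_{jm}\le(\ln N)^2/N$. They also give $P_{jm}\ge N^{-2}$ if $m\ne j$ and $v_m\ge1$.

First let the root be a column $m_*$ with $v_{m_*}\ge1$. The expected number of cycles in the free model is at most

$$\sum_{n=2}^N\frac{\operatorname{tr}P^n}n\le\ln^3N,$$

because the entries of $P^n$ are bounded by the largest entry of $P$. So with probability at least $\frac12$ there are at most $L=2\ln^3N$ cycles.

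In each cycle, redirect the arrow of the smallest column to $m_*$. The resulting configuration has no cycle, and its probability is at least $N^{-2L}$ times that of the original one. It arises from at most $N^{3L}$ configurations. The probability of having no cycle is therefore at least $\frac12N^{-5L}$.

For a general root $o$, this probability equals

$$\frac{w_o}{\prod_jw_j}\sum_{\mathcal T}\prod_{\{j,m\}\in\mathcal T}w_{jm}.$$

Changing the root from $m_*$ to $o$ multiplies it by $w_o/w_{m_*}\ge e^{-3T^d}$. This proves (b).

**Part (c).** Regard the $w_{jm}$ as conductances. By Kirchhoff's formula [13, Ch. 4], the edge $\{j,m\}$ belongs to $\mathcal T$ with probability $w_{jm}$ times the effective resistance between $j$ and $m$.

There are at least $cN$ disjoint two-step paths from $j$ to $m$ through columns with potential at least $1$. By (19), the effective resistance is therefore at most $C/(N\min(b_j,b_m,1))$. Using (19) again,

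$$\mathbb P(\{j,m\}\in\mathcal T\mid v)\le CT^r(1+b_m)/N.$$

Since $\sum_mb_m=N$, the mean degree of $j$ is at most $CT^r$.

Conditioning on the presence of some edges contracts them, which can only lower effective resistances. So the probability that $n$ given edges are all present is at most the product of their probabilities. Hence the degree of $j$ is at least $n$ with probability at most $(CT^r)^n/n!$. This is negligible for $n=\lceil\epsilon\ln N\rceil$, and a union bound over $j$ proves (c). ∎
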